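\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs,enumerate,hyperref}
\setkomafont{sectioning}{\rmfamily\bfseries}
\setkomafont{title}{\rmfamily}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Cat}{Cat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
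\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}
\title{The Exact Distribution of the\\ Generalized Myriad Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized myriad filter is the weighted joint maximum likelihood estimator of location and scale of the Cauchy distribution. Its distribution has been known explicitly only for three and four samples.
First, we determine this distribution for every sample size $n$ and all weights. For uniform weights, the probability of an error larger than $\rho$ is exactly $n$ times the probability that a planar random walk with $n-1$ wrapped Cauchy steps of mean $\rho$ ends in the unit disc. For $\rho=0$ this is Rayleigh's theorem on Pearson's random walk. The identity yields Gaussian tail bounds with the Cram\'er--Rao constant at every sample size, which we match by a lower bound for arbitrary estimators. It also gives the precise large deviation asymptotics and proves a conjecture of Akaoka, Okamura and Otobe.

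Second, we sum the complete asymptotic expansion of the mean squared error. Up to an exponentially small remainder it is an explicit algebraic function of the weights.
\end{abstract}

\section{Introduction}

Myriad filters are the maximum likelihood (ML) estimators associated with the Cauchy distribution $C(a,\gamma)$. They are a standard tool against impulsive noise, see, e.g.,~\cite{GA01}. Laus, Pierre and Steidl~\cite{LPS18} proposed to estimate the location $a$ and the scale $\gamma$ together from weighted samples. They gave fast convergent algorithms for this \emph{generalized myriad filter} (GMF) and built a nonlocal denoising method on it. The accuracy of the filter was assessed in~\cite{LPS18} by Monte Carlo simulation. The sample sizes of interest are small, namely $9$ for a local and $40$ for a nonlocal filter, and first order asymptotics can be far off there. For ten samples, the simulated mean squared error is about $40\%$ above the Cram\'er--Rao bound.

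The finite sample distribution of the joint Cauchy ML estimator is an old problem. The estimator is unique~\cite{Cop75} and coincides with the conformal barycenter~\cite{DE86} of the samples. It has a closed form for $n=3,4$, see~\cite{Fer78}, but no formula in radicals for $n=5$, see~\cite{OO21}. Haas, Bain and Antle~\cite{HBA70} tabulated its quantiles by simulation, and Lawless~\cite{Law72} avoided the problem by conditioning on the configuration of the samples. The closest earlier work is due to McCullagh~\cite{McC96}, whose complex parametrization $\theta=a+\ii\gamma$ we use throughout. He proved that the estimator is unbiased and found its density exactly for $n\le4$ and approximately for $n\ge5$. General formulas of Kac--Rice type~\cite{Sko90,JW98} describe the density of an ML estimator through the expected determinant of the Hessian, conditioned on a vanishing score. To our knowledge, they have not led to an explicit distribution function in the Cauchy model.

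More recently, Akaoka, Okamura and Otobe~\cite{AOO22} proved that the estimator is Bahadur efficient and conjectured its large deviation rate. The same authors constructed confidence discs from the geometric mean~\cite{AOO21}. Nonasymptotic concentration results for ML type estimators of a scalar parameter are given in~\cite{GLPV22,BD26}. The examples in~\cite{BD26} include the two Cauchy parameters, one at a time.

In this paper, we find the distribution of the GMF $\hat\theta=\hat a+\ii\hat\gamma$ for all sample sizes and all weights. By symmetry, it is determined by the distribution of the error $\delta(\hat\theta,\theta)=|\hat\theta-\theta|/|\hat\theta-\bar\theta|$. For uniform weights, our main result reads
\begin{equation}\label{eq:intro}
\P\bigl(\delta(\hat\theta,\theta)>\rho\bigr)=n\,\P\bigl(|\xi_1+\dots+\xi_{n-1}|<1\bigr),
\end{equation}
where the $\xi_j$ are independent unit vectors having the wrapped Cauchy distribution with mean $\rho$. The right-hand side no longer involves an estimator, and it is a double integral of Bessel functions whatever the value of $n$. For $\rho=0$, it follows that a walk of $n-1$ unit steps in uniformly random directions ends in the unit disc with probability $\frac1n$. This is known as Rayleigh's theorem, see~\cite{Klu06,KW09,Ber13}.

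From~\eqref{eq:intro} and a Bayesian argument we obtain, for all $n\ge 3$ and $\rho\in[0,1)$,
\[
(1-\rho^2)^n\le \P\bigl(\delta(\hat\theta,\theta)>\rho\bigr)\le \frac{\e^{2\rho}}{1-\rho^2}\,\e^{-(n-1)\rho^2},
\]
and the lower bound applies to the worst case of \emph{every} estimator. For fixed $\rho$, we compute the asymptotics of~\eqref{eq:intro} including the constant factor. This confirms the rate conjectured in~\cite{AOO22}.

In a second step, we turn to the mean squared error. The expansion of this quantity in powers of $\frac1n$ turns out to be convergent, and its sum is a quadratic irrationality:
\[
\MSE(\hat a)=\MSE(\hat\gamma)=\gamma^2\Bigl(n(n-3)-(n-1)\sqrt{n(n-4)}+O(\e^{-cn})\Bigr).
\]
A formula of the same kind holds for general weights.

\textbf{Outline of the paper}:
Section~\ref{sec:cauchy} transfers the GMF to the unit disc. The exact distribution is stated in Section~\ref{sec:exact}, and the upper and lower error bounds in Section~\ref{sec:bounds}. Section~\ref{sec:asymp} treats large deviations and the mean squared error, and compares the latter with the simulation in~\cite{LPS18}. In Section~\ref{sec:image} we allow samples with different gray values and noise levels. Section~\ref{sec:concl} lists open questions. Appendices~\ref{app:exact}--\ref{app:image} contain the proofs for Sections~\ref{sec:exact}--\ref{sec:image}.

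\section{Cauchy Distribution and Generalized Myriad Filter}\label{sec:cauchy}

The facts in this section are known, see~\cite{McC96,LPS18}. Let $\HH$, $\D$ and $\T$ denote the upper half-plane, the open unit disc and the unit circle. Densities on $\T$ are taken with respect to the uniform distribution $\mu$. For $\theta=a+\ii\gamma\in\HH$ and $z\in\D$, the \emph{Cauchy distribution} $C(\theta)$ on $\R$ and the \emph{wrapped Cauchy distribution} $W(z)$ on $\T$ have the densities
\[
\frac1\pi\,\frac{\gamma}{|x-\theta|^2}\qquad\text{and}\qquad p_z(\zeta)\coloneqq\frac{1-|z|^2}{|\zeta-z|^2}.
\]
In particular, $W(0)=\mu$, and $\xi\sim W(z)$ has the moments $\E\xi^l=z^l$, $l\in\N$. Both families are harmonic measures, so they are compatible with the M\"obius maps
\[
h_\theta(x)\coloneqq\frac{x-\theta}{x-\bar\theta},\qquad \varphi_z(\zeta)\coloneqq\frac{\zeta-z}{1-\bar z\zeta}.
\]
More precisely, $X\sim C(t)$ implies $h_\theta(X)\sim W(h_\theta(t))$, and $\zeta\sim W(y)$ implies $\varphi_z(\zeta)\sim W(\varphi_z(y))$. We measure errors by the pseudo-hyperbolic distance
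\[
\delta(t,\theta)\coloneqq|h_\theta(t)|=|h_t(\theta)|\in[0,1),\qquad t,\theta\in\HH .
\]
For $t$ close to $\theta$ it is approximately $|t-\theta|/(2\gamma)$.

Throughout the paper, $n\ge3$ and the weights fulfill $0<w_j<\frac12$ and $\sum_{j=1}^nw_j=1$. We set
\[
w_{\max}\coloneqq\max_j w_j,\qquad \sigma^2\coloneqq\sum_{j=1}^nw_j^2,
\]
so that $\sigma^{-2}$ is the effective sample size. For pairwise distinct $x_1,\dots,x_n\in\R$, the function
\[
L(a,\gamma)=\sum_{j=1}^nw_j\log\bigl((x_j-a)^2+\gamma^2\bigr)-\log\gamma
\]
has exactly one critical point, which is its minimizer \cite[Theorem~3.1]{LPS18}. This point $\hat\theta=\hat a+\ii\hat\gamma$ is the GMF. The two equations for a critical point $t\in\HH$ are equivalent to the single complex equation $\sum_jw_jh_t(x_j)=0$.

Except in Section~\ref{sec:image}, the samples $X_1,\dots,X_n$ are i.i.d.\ with distribution $C(\theta)$. Then the points $\zeta_j\coloneqq h_\theta(X_j)$ are independent and uniform on $\T$. If $z=h_\theta(t)$, then $\varphi_z\circ h_\theta$ and $h_t$ differ by a constant factor of modulus one. Hence $\hat z\coloneqq h_\theta(\hat\theta)$ is a.s.\ the only zero in $\D$ of
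\begin{equation}\label{eq:S}
S(z)\coloneqq\sum_{j=1}^nw_j\varphi_z(\zeta_j),
\end{equation}
and
\begin{equation}\label{eq:back}
\hat\theta-\theta=\frac{2\ii\gamma\,\hat z}{1-\hat z},\qquad \frac{\hat a-a}{\hat\gamma}=-\frac{2\Im\hat z}{1-|\hat z|^2},\qquad \frac{\hat\gamma}{\gamma}=\frac{1-|\hat z|^2}{|1-\hat z|^2}.
\end{equation}
A common rotation of the $\zeta_j$ rotates $\hat z$ by the same angle. So the argument of $\hat z$ is uniform and independent of $|\hat z|$, and the distribution of $\hat\theta$ is determined by the function
\[
G_w(\rho)\coloneqq\P\bigl(\delta(\hat\theta,\theta)>\rho\bigr)=\P(|\hat z|>\rho),\qquad\rho\in[0,1).
\]
It does not depend on $\theta$. For uniform weights $w_j=\frac1n$ we write $G_n$.

\section{Exact Distribution of the ML Estimator}\label{sec:exact}

For a scalar M-estimator with a monotone score, the event that the estimator exceeds $t$ can be read off from the sign of the score at $t$. This reduces its distribution to that of a sum of independent variables. With two parameters there is no such ordering, and the event $|\hat z|>\rho$ depends on the values of $S$ on a whole circle. Nevertheless, a reduction of the same kind holds for the probability of this event. All proofs for this section are collected in Appendix~\ref{app:exact}.

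\begin{theorem}\label{thm:exact}
Let $\rho\in[0,1)$ and let $\xi_1,\dots,\xi_n$ be i.i.d.\ with distribution $W(\rho)$. Then
\begin{equation}\label{eq:exact}
G_w(\rho)=\sum_{k=1}^n\P\Bigl(\Bigl|\sum_{j\ne k}w_j\xi_j\Bigr|<w_k\Bigr).
\end{equation}
In particular, $G_n(\rho)=n\,\P(|\xi_1+\dots+\xi_{n-1}|<1)$.
\end{theorem}

We prove this by averaging the winding number of $S$ along the circle $|z|=\rho$. Averaging the argument principle is a familiar device for zeros of random functions, see, e.g.,~\cite{HKPV09}. What is special here is a cancellation. Seen from a frame rotating with $z$, the unit vector $\varphi_z(\zeta_k)$ turns at a speed that is exactly the reciprocal of its density. In the $k$-th term, the $k$-th sample therefore becomes uniform and can be integrated out by Cauchy's formula.

Next, we evaluate~\eqref{eq:exact}. With the Bessel functions $J_l$ of the first kind, we define
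\[
\Phi_\rho(t,\tau)\coloneqq J_0(t)+2\sum_{l=1}^\infty(\ii\rho)^lJ_l(t)\cos(l\tau).
\]

\begin{corollary}\label{cor:bessel}
\begin{enumerate}[\normalfont(i)]
\item For all $n\ge3$, it holds
\[
G_w(\rho)=\sum_{k=1}^n\frac{w_k}{2\pi}\int_0^\infty\!\!\int_0^{2\pi}J_1(w_kt)\prod_{j\ne k}\Phi_\rho(w_jt,\tau)\dd\tau\dd t
\]
with absolutely convergent integrals. In particular,
\[
G_n(\rho)=\frac n{2\pi}\int_0^\infty\!\!\int_0^{2\pi}J_1(t)\,\Phi_\rho(t,\tau)^{n-1}\dd\tau\dd t.
\]
\item Let $n=3$ and let $\psi_1,\psi_2,\psi_3$ be the angles of the triangle with sides $w_1,w_2,w_3$. Then
\[
G_w(\rho)=\frac2\pi\sum_{k=1}^3\arctan\Bigl(\frac{1-\rho^2}{1+\rho^2}\tan\frac{\psi_k}2\Bigr).
\]
\end{enumerate}
\end{corollary}

The step from the random walk to the Bessel integral follows Kluyver~\cite{Klu06}, who treated $\rho=0$. For uniform weights, the case $n=3$ is contained in~\cite{McC96}. Together with~\eqref{eq:back}, the corollary determines the distributions of the pivots $(\hat a-a)/\hat\gamma$ and $\hat\gamma/\gamma$, which were simulated in~\cite{HBA70}.

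\section{Error Bounds for Finite Sample Size}\label{sec:bounds}

We now derive elementary bounds from Theorem~\ref{thm:exact} and show that no estimator can do substantially better. The proofs are given in Appendix~\ref{app:bounds}.

\subsection{Upper Bounds for the GMF}

We need two lemmata. The first says that all wrapped Cauchy distributions are sub-Gaussian with the constant of the uniform distribution. It follows from the Lebedev--Milin inequality, whose M\"obius invariance is well known~\cite{OPS88}.

\begin{lemma}\label{lem:LM}
For $z\in\D$, $\xi\sim W(z)$ and $s\in\R$, it holds $\E\,\e^{-s\Re\xi}\le\e^{-s\Re z+s^2/4}$.
\end{lemma}

The second lemma extends Rayleigh's theorem to nonuniform directions. It allows us to sum the $n$ terms in~\eqref{eq:exact} without losing a factor $n$.

\begin{lemma}\label{lem:rayleigh}
Let $\eta_1,\dots,\eta_n$ be independent on $\T$, and let $\eta_j$ have a density bounded below by $\nu_j\ge0$. Then
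\[
\sum_{k=1}^n\nu_k\,\P\Bigl(\Bigl|\sum_{j\ne k}w_j\eta_j\Bigr|<w_k\Bigr)\le1 .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
For $\rho\in[0,1)$, the following estimates hold:
\begin{align}
G_w(\rho)&\le\frac{1+\rho}{1-\rho}\,\exp\Bigl(-\frac{(\rho-2w_{\max})^2}{\sigma^2}\Bigr)\qquad\text{if }\rho\ge2w_{\max},\label{eq:up1}\\
G_n(\rho)&\le\frac{\e^{2\rho}}{1-\rho^2}\,\e^{-(n-1)\rho^2},\label{eq:up2}\\
G_w(\rho)&\le16\,(1-\rho^2)^{\frac1{2w_{\max}}-2}.\label{eq:up3}
\end{align}
\end{theorem}

The Cram\'er--Rao bound for each of the two parameters is $2\gamma^2/n$. A Gaussian error with this variance corresponds to the tail $\e^{-n\rho^2}$, which is the leading term of~\eqref{eq:up1} and~\eqref{eq:up2} for uniform weights. The estimate~\eqref{eq:up3} is useful for $\rho$ close to one.

\subsection{Lower Bound for Arbitrary Estimators}

\begin{theorem}\label{thm:lower}
For every measurable map $\tilde\theta\colon\R^n\to\HH$ and every $\rho\in[0,1)$, it holds
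\[
\sup_{\theta\in\HH}\,\P_\theta\bigl(\delta(\tilde\theta(X_1,\dots,X_n),\theta)>\rho\bigr)\ge(1-\rho^2)^n .
\]
\end{theorem}

For $\rho\le\frac12$, the quotient of the bounds in~\eqref{eq:up2} and in Theorem~\ref{thm:lower} is $\exp(O(\rho+n\rho^4))$. So the error probability of the GMF is minimax up to a factor $1+o(1)$ in the whole range $\rho=o(n^{-1/4})$. In terms of confidence regions we obtain the following.

\begin{corollary}\label{cor:conf}
Let the weights be uniform, $n\ge4$ and $\alpha\in(0,1)$. Assume that
\[
\rho\coloneqq\sqrt{\frac{\log(1/\alpha)}{n-3}}+\frac2{n-3}
\]
fulfills $\rho^2\le\frac34$. Then, with probability at least $1-\alpha$, we have $\delta(\hat\theta,\theta)\le\rho$ and hence
\[
|a-\hat a|\le\frac{2\rho}{1-\rho^2}\,\hat\gamma,\qquad \frac{1-\rho}{1+\rho}\,\hat\gamma\le\gamma\le\frac{1+\rho}{1-\rho}\,\hat\gamma .
\]
No estimator reaches the level $1-\alpha$ for all $\theta$ with a $\delta$-radius smaller than $\sqrt{1-\alpha^{1/n}}$.
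\end{corollary}

\section{Asymptotic Analysis and Mean Squared Error}\label{sec:asymp}

In this section the sample size grows. We first keep $\rho$ fixed and then consider the mean squared error. We refer to Appendix~\ref{app:asymp} for the proofs.

\subsection{Large Deviations}

Let $\rho\in(0,1)$ and $\xi\sim W(\rho)$. With the modified Bessel functions $I_l$, we have
\[
M_\rho(s)\coloneqq\E\,\e^{-s\Re\xi}=I_0(s)+2\sum_{l=1}^\infty(-\rho)^lI_l(s).
\]
This function is strictly convex and coercive with $M_\rho'(0)=-\rho<0$. Thus it has a unique minimizer $s_\rho>0$. We set $\Lambda(0)\coloneqq0$ and
\[
\Lambda(\rho)\coloneqq-\log M_\rho(s_\rho),\qquad v_\rho\coloneqq\frac{M_\rho''(s_\rho)}{M_\rho(s_\rho)},\qquad K(\rho)\coloneqq\frac{I_1(s_\rho)}{s_\rho M_\rho(s_\rho)\sqrt{v_\rho(1-v_\rho)}} .
\]

\begin{theorem}\label{thm:ld}
For every $\rho\in(0,1)$, it holds $\Lambda'(\rho)>0$ and
\begin{equation}\label{eq:rate}
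\rho^2\le\Lambda(\rho)<-\log(1-\rho^2).
\end{equation}
As $n\to\infty$, the tail and the density of the error fulfill
\[
G_n(\rho)=\bigl(K(\rho)+o(1)\bigr)\e^{-n\Lambda(\rho)},\qquad -G_n'(\rho)=n\bigl(K(\rho)\Lambda'(\rho)+o(1)\bigr)\e^{-n\Lambda(\rho)} .
\]
In particular, $\hat\theta$ satisfies the large deviation principle on $\HH$ with rate $t\mapsto\Lambda(\delta(t,\theta))$.
\end{theorem}

\begin{remark}
By convexity and reflection symmetry,
\[
\Lambda(\delta(t,\theta))=-\inf_{\lambda\in\CC}\log\E_\theta\exp\bigl(\Re(\lambda h_t(X_1))\bigr).
\]
This is the rate conjectured in \cite[Section~3]{AOO22}, for the estimator as well as for its density. It is pointed out there that an approximation conjectured by McCullagh would force this rate to equal the Kullback--Leibler divergence, which is $-\log(1-\delta(t,\theta)^2)$. By~\eqref{eq:rate}, the two agree to leading order as $t\to\theta$, but they differ for every $t\ne\theta$.
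\end{remark}

\subsection{Mean Squared Error}

Let $\hat\chi\coloneqq|\hat z|^2/(1-|\hat z|^2)$. By~\eqref{eq:back}, averaging over the argument of $\hat z$ turns $|\hat\theta-\theta|^2$ into $4\gamma^2\hat\chi$ and $(\hat\theta-\theta)^2$ into zero. As in~\cite{McC96}, this gives
\begin{equation}\label{eq:mse}
\MSE(\hat a)=\MSE(\hat\gamma)=2\gamma^2\,\E\hat\chi .
\end{equation}
For $w_{\max}\le\frac14$, we define
\begin{equation}\label{eq:V}
V(w)\coloneqq\sum_{j<k}(1-w_j-w_k)\Biggl(1-\sqrt{\frac{1-2w_j-2w_k}{(1-2w_j)(1-2w_k)}}\Biggr)-1 .
\end{equation}

\begin{theorem}\label{thm:mse}
There are absolute constants $c,c_1>0$ such that for all $n$ and all weights with $\sigma\le\frac1{40}$,
\[
|\E\hat\chi-V(w)|\le c_1\,\e^{-c/\sigma^2}.
\]
In particular, for uniform weights and $n\to\infty$,
\begin{equation}\label{eq:mse_n}
\MSE(\hat a)=\MSE(\hat\gamma)=\gamma^2\Bigl(n(n-3)-(n-1)\sqrt{n(n-4)}+O(\e^{-cn})\Bigr).
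\end{equation}
\end{theorem}

The estimator couples all samples nonlinearly, but only pairs of weights appear in~\eqref{eq:V}. In terms of the Catalan numbers $\Cat_l=\frac1{l+1}\binom{2l}l$, the main term of~\eqref{eq:mse_n} is the convergent series
\[
2\gamma^2\sum_{l=1}^\infty\frac{\Cat_{l+1}-\Cat_l}{n^l}=2\gamma^2\Bigl(\frac1n+\frac3{n^2}+\frac9{n^3}+\frac{28}{n^4}+\frac{90}{n^5}+\dots\Bigr).
\]
So the mean squared error equals the Cram\'er--Rao bound for $n-3$ samples up to $O(n^{-4})$.

\begin{remark}[The Remainder]
Formula~\eqref{eq:V} is not an identity. The hyperbolic disc $\{|z|^2/(1-|z|^2)<t\}$ has area $4\pi t$, so Theorem~\ref{thm:exact} and Fubini's theorem give
\[
\E\hat\chi=\frac1{4\pi}\sum_{k=1}^n\E\,\mathrm{area}\Bigl\{z\in\D\colon\Bigl|\sum_{j\ne k}w_j\varphi_z(\zeta_j)\Bigr|<w_k\Bigr\}.
\]
Three unit vectors have a sum of length less than one if and only if they do not lie in a closed half-circle. For $n=4$ and uniform weights, each of the above sets is therefore an ideal triangle and has area $\pi$. Hence $\E\hat\chi=1$, while $V(w)=2$.
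\end{remark}

\subsection{Comparison with Simulation}

Table~\ref{tab:mse} compares the main term of~\eqref{eq:mse_n} with the Monte Carlo results in \cite[Table~1]{LPS18}. For each $n$, we averaged the six values of $\MSE/\gamma^2$ reported there for $\hat a$ and $\hat\gamma$ and for $\gamma\in\{1,5,10\}$. The constants in our proof are far too crude to cover these sample sizes. The agreement indicates that the true remainder is small already for $n=10$.

\begin{table}[htb]
\centering
\begin{tabular}{rccc}
\toprule
$n$ & Cram\'er--Rao bound & main term of~\eqref{eq:mse_n} & simulation in~\cite{LPS18}\\
\midrule
10 & 0.2000 & 0.2863 & 0.2874\\
50 & 0.0400 & 0.0426 & 0.0424\\
100 & 0.0200 & 0.0206 & 0.0206\\
\bottomrule
\end{tabular}
\caption{Mean squared error of the GMF with uniform weights, divided by $\gamma^2$.}\label{tab:mse}
\end{table}

\section{Consequences for Image Denoising}\label{sec:image}

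When the GMF is applied to an image, $a$ is the gray value of the current pixel and $\gamma$ is its noise level. In a constant region, Corollary~\ref{cor:bessel} gives exact confidence regions for both. Elsewhere, the samples come from pixels that are only similar to the current one, and the noise level may vary in space. The cancellation behind Theorem~\ref{thm:exact} is then lost, but Lemma~\ref{lem:LM} still applies. The following bound is proved in Appendix~\ref{app:image}.

\begin{proposition}\label{prop:image}
Let $X_j\sim C(\theta_j)$, $j=1,\dots,n$, be independent, let $\theta\in\HH$ and $d_j\coloneqq\delta(\theta_j,\theta)$. If $\rho\in(0,1)$ fulfills
\[
\tilde\rho\coloneqq\sum_{j=1}^nw_j\frac{\rho-d_j}{1-\rho d_j}>0,
\]
then
\[
\P\bigl(\delta(\hat\theta,\theta)\ge\rho\bigr)\le\Bigl(1+2\pi\,\frac{1+\rho}{1-\rho}\,\frac{\tilde\rho}{\sigma^2}\Bigr)\e^{-\tilde\rho^2/\sigma^2}.
\]
\end{proposition}

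For small distances we have $\tilde\rho\approx\rho-\sum_jw_jd_j$, so the weighted mean distance acts as a bias. A completely wrong sample lowers $\tilde\rho$ by less than $2w_j$.

All our results assume that the weights and the choice of pixels are deterministic, or independent of the noise in the samples. This covers local filters. The patch comparison in~\cite{LPS18} uses the sample values themselves, and the resulting dependence is not treated here.

\section{Conclusions}\label{sec:concl}

We expressed the distribution of the generalized myriad filter by a planar random walk, for all sample sizes and weights. This led to tail bounds that are close to the best possible for any estimator, and to the exact large deviation behavior. We also summed the asymptotic expansion of the mean squared error in closed form.

Several questions remain open. We do not know the true exponential rate of the remainder in Theorem~\ref{thm:mse}. For nonlocal filtering, it would be valuable to include weights that depend on the samples. Finally, our proofs rely on complex analysis in the parameter plane, and we do not know whether Theorem~\ref{thm:exact} has a counterpart for the multivariate myriad filters of~\cite{LS19}.

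\appendix

\section{Appendix}\label{app:exact}

Here we prove the results of Section~\ref{sec:exact}. We begin with an auxiliary lemma.

\begin{lemma}\label{lem:basic}
Let $m\ge3$ and $v_1,\dots,v_m>0$. Let $\eta_1,\dots,\eta_m$ be independent on $\T$ with positive continuous densities $q_j$. Set $T\coloneqq\sum_jv_j\eta_j$ and $T_k\coloneqq T-v_k\eta_k$. Then $\E|T|^{-1}<\infty$, $\P(|T_k|=v_k)=0$ and
\[
\E\Bigl(\frac{v_k\eta_k}{q_k(\eta_k)\,T}\Bigr)=\P(|T_k|<v_k).
\]
In particular, if all $\eta_j$ are uniform, then
\begin{equation}\label{eq:rayleigh}
\sum_{k=1}^m\P(|T_k|<v_k)=1 .
\end{equation}
\end{lemma}

The identity~\eqref{eq:rayleigh} can also be derived from Bernardi's triangle lemma \cite[Lemma~2]{Ber13}.

\begin{proof}
Since $T_k$ has at least two summands, $|T_k|^2-v_k^2$ is a nonconstant trigonometric polynomial. The logarithm of its modulus is integrable over the torus~\cite{Mah62}. As the densities are bounded, we get $\E\bigl|\log\bigl||T_k|^2-v_k^2\bigr|\bigr|<\infty$, and in particular $|T_k|\ne v_k$ a.s. From $|v\e^{\ii\tau}-r|^2=(v-r)^2+4vr\sin^2\frac\tau2$ we obtain
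\[
\int_\T\frac{\dd\mu(\eta)}{|v_k\eta+y|}\le \mathrm{const}\cdot\Bigl(1+\bigl|\log\bigl||y|^2-v_k^2\bigr|\bigr|\Bigr),\qquad |y|\le\sum_jv_j .
\]
Inserting $y=T_k$ shows $\E|T|^{-1}<\infty$. So we may integrate first with respect to $\eta_k$. The density $q_k$ cancels, and for $|y|\ne v_k$,
\[
\int_\T\frac{v_k\eta}{v_k\eta+y}\dd\mu(\eta)=\frac1{2\pi\ii}\oint_\T\frac{\dd\eta}{\eta+y/v_k}=\one\{|y|<v_k\}.
\]
Finally,~\eqref{eq:rayleigh} follows from $\sum_kv_k\eta_k/T=1$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:exact}:}
\begin{proof}
For $z\in\D$, let $\eta_j\coloneqq\varphi_z(\zeta_j)$. These variables are i.i.d.\ with distribution $W(-z)$, and $S(z)=\sum_jw_j\eta_j$. By Lemma~\ref{lem:basic}, we have $S(0)\ne0$ a.s. Thus $G_w(0)=1$, and the case $\rho=0$ is~\eqref{eq:rayleigh}. Let $\rho>0$.
\begin{enumerate}[1.]
\item We compute the derivatives of $S$. The relations
\[
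\frac1{1-\bar z\zeta_j}=\frac{1+\bar z\eta_j}{1-|z|^2},\qquad\frac{\zeta_j}{1-\bar z\zeta_j}=\frac{\eta_j+z}{1-|z|^2}
\]
yield
\begin{equation}\label{eq:der}
\partial_zS=-\sum_{k=1}^nw_k\frac{1+\bar z\eta_k}{1-|z|^2},\qquad\partial_{\bar z}S=\sum_{k=1}^nw_k\frac{\eta_k(\eta_k+z)}{1-|z|^2}.
\end{equation}
At $z=\hat z$ we have $\sum_kw_k\eta_k=0$, so the Jacobian determinant of $S$ is
\[
|\partial_zS|^2-|\partial_{\bar z}S|^2=\frac{1-|\sum_kw_k\eta_k^2|^2}{(1-|\hat z|^2)^2}.
\]
This is positive, since the $\eta_k$ are at least three distinct points and their squares cannot all coincide. So the only zero of $S$ has index $+1$.

\item By Lemma~\ref{lem:basic}, the expectation $\E|S(\rho\e^{\ii\tau})|^{-1}$ is finite, and by rotation invariance it does not depend on $\tau$. Hence $\int_0^{2\pi}|S(\rho\e^{\ii\tau})|^{-1}\dd\tau$ has finite expectation. Since $S$ is smooth, a zero on the circle $|z|=\rho$ would make this integral infinite. Thus $|\hat z|\ne\rho$ a.s., and by step~1 the winding number of $S$ along this circle equals $\one\{|\hat z|<\rho\}$. This means
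\begin{equation}\label{eq:wind}
\one\{|\hat z|>\rho\}=\frac1{2\pi}\int_0^{2\pi}\Bigl(1-\frac{\partial_\tau S(\rho\e^{\ii\tau})}{\ii\,S(\rho\e^{\ii\tau})}\Bigr)\dd\tau\qquad\text{a.s.}
\end{equation}

\item For $z=\rho\e^{\ii\tau}$ we have $\frac1\ii\partial_\tau=z\partial_z-\bar z\partial_{\bar z}$. By~\eqref{eq:der} and $|\eta_k|=1$,
\[
S-\frac1\ii\partial_\tau S=\sum_{k=1}^nw_k\frac{z+(1+\rho^2)\eta_k+\bar z\eta_k^2}{1-\rho^2}=\sum_{k=1}^nw_k\eta_k\frac{|\eta_k+z|^2}{1-\rho^2}=\sum_{k=1}^n\frac{w_k\eta_k}{p_{-z}(\eta_k)} .
\]
Now $p_{-z}$ is the density of $\eta_k$. By Lemma~\ref{lem:basic}, the integrand in~\eqref{eq:wind} has the expectation
\[
\sum_{k=1}^n\P\Bigl(\Bigl|\sum_{j\ne k}w_j\eta_j\Bigr|<w_k\Bigr).
\]
Since $-\e^{-\ii\tau}\eta_j\sim W(\rho)$, this is the right-hand side of~\eqref{eq:exact} for every $\tau$. The integrand is bounded by $\frac{1+\rho}{1-\rho}|S|^{-1}$, so Fubini's theorem applies to~\eqref{eq:wind} and gives the claim.\qedhere
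\end{enumerate}
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:bessel}:}
\begin{proof}
(i) By the Jacobi--Anger expansion, $\Phi_\rho(t,\tau)=\E\exp(\ii t\Re(\e^{-\ii\tau}\xi_1))$. So $T_k\coloneqq\sum_{j\ne k}w_j\xi_j$ fulfills
\[
\E J_0(t|T_k|)=\frac1{2\pi}\int_0^{2\pi}\prod_{j\ne k}\Phi_\rho(w_jt,\tau)\dd\tau .
\]
By Fourier inversion, $y\mapsto w_k\int_0^\infty\e^{-\varepsilon t^2}J_1(w_kt)J_0(t|y|)\dd t$ is the convolution of $\one\{|y|<w_k\}$ with a Gaussian density. It takes values in $[0,1]$ and tends to this indicator as $\varepsilon\downarrow0$ whenever $|y|\ne w_k$. We insert $y=T_k$ and take expectations. As $p_\rho$ is smooth, van der Corput's lemma gives $\Phi_\rho(t,\tau)=O(t^{-1/2})$ uniformly in $\tau$. Further, $J_1(t)=O(t^{-1/2})$. The integrand in the claim is therefore $O(t^{-n/2})$, and we can let $\varepsilon\downarrow0$.

(ii) Let $\{j,k,l\}=\{1,2,3\}$ and let $\psi_k$ be the angle opposite to $w_k$. Write $-\xi_j\bar\xi_l=\e^{\ii\tau}$ with $|\tau|\le\pi$. By the law of cosines, $|w_j\xi_j+w_l\xi_l|<w_k$ is equivalent to $|\tau|<\psi_k$. Comparing moments shows $\e^{\ii\tau}\sim W(-\rho^2)$. Hence $\tan\frac\tau2$ is Cauchy distributed with location $0$ and scale $\frac{1+\rho^2}{1-\rho^2}$, and the formula follows.
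\end{proof}

\section{Appendix}\label{app:bounds}

Here we prove the results of Section~\ref{sec:bounds}.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:LM}:}
\begin{proof}
Let $g(\zeta)=\sum_{l\ge1}g_l\zeta^l$ be holomorphic near $\overline\D$. The first Lebedev--Milin inequality \cite[Section~5.1]{Dur83}, combined with Parseval's identity, states that
\[
\int_\T|\e^{g}|^2\dd\mu\le\exp\Bigl(\sum_{l\ge1}l|g_l|^2\Bigr).
\]
We may write $\xi=\varphi_{-z}(\zeta)=z+(1-|z|^2)\sum_{l\ge1}(-\bar z)^{l-1}\zeta^l$ with uniform $\zeta$. For $g=-\frac s2(\varphi_{-z}-z)$ we have $|\e^g|^2=\e^{-s\Re(\xi-z)}$ and $\sum_ll|g_l|^2=s^2/4$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:rayleigh}:}
\begin{proof}
The distribution of $\eta_j$ is a mixture of $\mu$, with weight $\nu_j$, and some other distribution. We draw the mixture components independently, and let $I$ be the random set of indices for which $\mu$ is drawn. The sum $T_k\coloneqq\sum_{j\ne k}w_j\eta_j$ is independent of the event $k\in I$, so
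\[
\sum_{k=1}^n\nu_k\,\P(|T_k|<w_k)=\E\sum_{k\in I}\one\{|T_k|<w_k\}.
\]
We condition on $I$ and on $y\coloneqq\sum_{j\notin I}w_j\eta_j$. The $\eta_j$, $j\in I$, are then independent and uniform. By rotation invariance, the distribution of $|T_k|$, $k\in I$, does not change if we replace $y$ by $|y|\eta_0$ with a further independent uniform variable $\eta_0$. So the conditional expectation is at most the left-hand side of~\eqref{eq:rayleigh} for the step lengths $w_j$, $j\in I$, and $|y|$, where the last step is omitted if $y=0$. For at least three steps this sum equals one. For fewer steps it is obviously at most one.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}:}
\begin{proof}
Let $M(s)\coloneqq\E\,\e^{-s\Re\xi_1}$ with $\xi_j$ as in Theorem~\ref{thm:exact}. For $\lambda\ge0$, set
\[
s_j\coloneqq\lambda w_j,\qquad b_j\coloneqq\min_{\zeta\in\T}p_\rho(\zeta)\,\e^{-s_j\Re\zeta}.
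\]
Under a measure $\Q$, let the $\xi_j$ be independent with densities $p_\rho(\zeta)\e^{-s_j\Re\zeta}/M(s_j)$. These are bounded below by $\nu_j\coloneqq b_j/M(s_j)$. For $T_k\coloneqq\sum_{j\ne k}w_j\xi_j$ we get
\[
\P(|T_k|<w_k)=\E_\Q\bigl(\e^{\lambda\Re T_k}\one\{|T_k|<w_k\}\bigr)\prod_{j\ne k}M(s_j)\le\frac{\e^{s_k}}{b_k}\,\nu_k\,\Q(|T_k|<w_k)\prod_{j=1}^nM(s_j).
\]
Theorem~\ref{thm:exact} and Lemma~\ref{lem:rayleigh} imply
\begin{equation}\label{eq:master}
G_w(\rho)\le\max_k\frac{\e^{s_k}}{b_k}\prod_{j=1}^nM(s_j)\le\frac{1+\rho}{1-\rho}\,\e^{2\lambda w_{\max}}\prod_{j=1}^nM(s_j),
\end{equation}
where the second inequality uses $p_\rho\ge\frac{1-\rho}{1+\rho}$. The three estimates correspond to three choices of $\lambda$.
\begin{enumerate}[1.]
\item By Lemma~\ref{lem:LM}, the product is at most $\e^{-\lambda\rho+\lambda^2\sigma^2/4}$. Choosing $\lambda=2(\rho-2w_{\max})/\sigma^2$ gives~\eqref{eq:up1}.
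\item For uniform weights we take $s_j=2\rho$, so that $M(s_j)\le\e^{-\rho^2}$. From $|\zeta-\rho|^2=1+\rho^2-2\rho\Re\zeta\le\e^{\rho^2-2\rho\Re\zeta}$ we get $b_j\ge(1-\rho^2)\e^{-\rho^2}$. The first inequality in~\eqref{eq:master} gives~\eqref{eq:up2}.
\item Define $s$ by $\e^{2s}=\frac{1+\rho}{1-\rho}$ and let $\lambda=s/w_{\max}$. Since $|\Re\xi_1|\le1$ and $\E\Re\xi_1=\rho$, convexity yields $M(s)\le\cosh s-\rho\sinh s=\sqrt{1-\rho^2}$. By Jensen's inequality, $M(s_j)\le M(s)^{w_j/w_{\max}}$. Now~\eqref{eq:up3} follows from~\eqref{eq:master} and $\frac{1+\rho}{1-\rho}\le\frac4{1-\rho^2}$.\qedhere
\end{enumerate}
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
\begin{proof}
We apply the fixed map $h_\ii$ to the samples, the parameter and the estimator. Then we observe i.i.d.\ variables $\eta_j\sim W(z)$ with unknown $z\in\D$, and the error of an estimate $\tilde z$ is $|\varphi_{\tilde z}(z)|$. Let $\mathcal A$ be the M\"obius invariant measure on $\D$ with Lebesgue density $(1-|z|^2)^{-2}$. For $\kappa>1$, the measure $(1-|z|^2)^\kappa\dd\mathcal A(z)$ is finite, and we take its normalization as a prior. The posterior distribution is a.s.\ well defined and proportional to
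\[
|f(z)|^2(1-|z|^2)^{n+\kappa}\dd\mathcal A(z),\qquad f(z)\coloneqq\prod_{j=1}^n(\eta_j-z)^{-1}.
\]
Given the samples, $\tilde z$ is fixed. We substitute $y=\varphi_{\tilde z}(z)$ and use
\[
1-|z|^2=\frac{(1-|\tilde z|^2)(1-|y|^2)}{|1+\overline{\tilde z}y|^2}.
\]
The posterior distribution of $y$ is thus proportional to $|g(y)|^2(1-|y|^2)^{n+\kappa}\dd\mathcal A(y)$, where $g(y)\coloneqq f(\varphi_{-\tilde z}(y))(1+\overline{\tilde z}y)^{-n-\kappa}$ is holomorphic in $\D$. So $|y|^2$ has a posterior density proportional to $\bar g(s)(1-s)^{n+\kappa-2}$ on $(0,1)$, where $\bar g(s)$ is the mean of $|g|^2$ over the circle $|y|^2=s$. By Parseval's identity, $\bar g$ is nondecreasing. Multiplying a density by a nondecreasing function and normalizing can only increase its tail probabilities. Hence
\[
\P\bigl(|y|>\rho\mid\eta_1,\dots,\eta_n\bigr)\ge\frac{\int_{\rho^2}^1(1-s)^{n+\kappa-2}\dd s}{\int_0^1(1-s)^{n+\kappa-2}\dd s}=(1-\rho^2)^{n+\kappa-1}.
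\]
The supremum over the parameter is at least the average under the prior. It remains to let $\kappa\downarrow1$.
\end{proof}

\noindent\textbf{Proof of Corollary~\ref{cor:conf}:}
\begin{proof}
For $\rho^2\le\frac34$ it holds $(1-\rho^2)^{-1}\le\e^{2\rho^2}$. So~\eqref{eq:up2} gives
\[
G_n(\rho)\le\exp\Bigl(-(n-3)\,\rho\,\bigl(\rho-\tfrac2{n-3}\bigr)\Bigr)\le\alpha .
\]
The set $\{t\in\HH\colon\delta(\hat\theta,t)\le\rho\}$ is the Euclidean disc with center $\hat a+\ii\hat\gamma\frac{1+\rho^2}{1-\rho^2}$ and radius $\frac{2\rho\hat\gamma}{1-\rho^2}$, which implies the two inequalities. The last statement is Theorem~\ref{thm:lower}.
\end{proof}

\section{Appendix}\label{app:asymp}

Here we prove the results of Section~\ref{sec:asymp}.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:ld}:}
\begin{proof}
We abbreviate $s=s_\rho$, $v=v_\rho$ and $M=M_\rho(s_\rho)$. Under $\Q$, let the $\xi_j$ be i.i.d.\ with density $p_\rho(\zeta)\e^{-s\Re\zeta}/M$. Since $M_\rho'(s)=0$ and this density is invariant under conjugation, $\xi_1$ has mean zero and covariance matrix $\operatorname{diag}(v,1-v)$ under $\Q$, with $0<v<1$.
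\begin{enumerate}[1.]
\item Lemma~\ref{lem:LM} gives $M\le M_\rho(2\rho)\le\e^{-\rho^2}$. The function $p_\rho(\zeta)\e^{-s\Re\zeta}$ is not constant on $\T$, so Jensen's inequality gives $\log M>\int\log p_\rho\dd\mu=\log(1-\rho^2)$. This proves~\eqref{eq:rate}.

By the implicit function theorem, $\Lambda$ is smooth on $(0,1)$ and $\Lambda'(\rho)=-\partial_\rho\log M_\rho(s)$, where $s$ is kept fixed. We compute this derivative in two ways. Differentiating the density gives $\Lambda'(\rho)=-\E_\Q\,\ell(\xi_1)$ with $\ell\coloneqq\partial_\rho\log p_\rho$. Writing instead $\xi=\varphi_{-\rho}(\zeta)$ with uniform $\zeta$, we have $\partial_\rho\xi=(1-\xi^2)/(1-\rho^2)$ and obtain
\[
\Lambda'(\rho)=\frac{2s}{1-\rho^2}\,\E_\Q(\Im\xi_1)^2>0 .
\]

\item By van der Corput's lemma, the characteristic function of $\xi_1$ under $\Q$ decays like $|t|^{-1/2}$, so it belongs to $L^5(\R^2)$. The local limit theorem \cite[Theorem~19.1]{BR76} then says that the densities of the normalized sums converge uniformly to the Gaussian density. So the density of $\xi_2+\dots+\xi_{n-1}$ equals $(1+o(1))/(2\pi n\sqrt{v(1-v)})$, uniformly on the disc of radius $2$. Let $T\coloneqq\xi_1+\dots+\xi_{n-1}$ and let $g$ be continuous on $\T$. Conditioning on $\xi_1$ and using that the integral of $\e^{s\Re y}$ over $\D$ is $2\pi I_1(s)/s$, we get
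\begin{align*}
\E\bigl(g(\xi_1)\one\{|T|<1\}\bigr)&=M^{n-1}\,\E_\Q\bigl(g(\xi_1)\e^{s\Re T}\one\{|T|<1\}\bigr)\\
&=\frac{K(\rho)}n\,\e^{-n\Lambda(\rho)}\bigl(\E_\Q\,g(\xi_1)+o(1)\bigr).
\end{align*}
By Theorem~\ref{thm:exact}, we have $G_n(\rho)=n\P(|T|<1)$, and differentiating the joint density gives $G_n'(\rho)=n(n-1)\E(\ell(\xi_1)\one\{|T|<1\})$. The choices $g=1$ and $g=\ell$ yield the two asymptotic formulas.

\item By step~1, $\Lambda$ is continuous and strictly increasing on $[0,1)$. For a nonempty closed set $F\subset\HH$ and $\rho_0\coloneqq\inf_{t\in F}\delta(t,\theta)$, we have $\P(\hat\theta\in F)\le G_n(\rho_0)$, since $|\hat z|$ has no atoms. This gives the large deviation upper bound. Next, let an open set contain a point $t$ with $\rho\coloneqq\delta(t,\theta)>0$. Its image under $h_\theta$ contains a sector of an annulus $\rho<|z|\le\rho+\varepsilon$. The probability of this sector is a fixed positive multiple of $G_n(\rho)-G_n(\rho+\varepsilon)=(1+o(1))G_n(\rho)$. This gives the lower bound, where the case $t=\theta$ follows by continuity of $\Lambda$.\qedhere
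\end{enumerate}
\end{proof}

For the next proof we use the two-dimensional logarithmic residue formula, in the form underlying the Lagrange--Good inversion formula, see~\cite{Goo60,AY83}:
\begin{quote}
Let $g_1,g_2,f$ be holomorphic near the closed bidisc $\{|z|\le r,\,|y|\le r\}$, and let $|g_1|,|g_2|<r$ there. Then $F=(F_1,F_2)\coloneqq(z-g_1,y-g_2)$ has exactly one zero $(z_*,y_*)$ in the bidisc, and
\begin{equation}\label{eq:good}
f(z_*,y_*)=\Bigl\langle f\,\frac{zy\,\det F'}{F_1F_2}\Bigr\rangle,
\end{equation}
where $\langle\cdot\rangle$ denotes the mean over the torus $|z|=|y|=r$.
\end{quote}

\noindent\textbf{Proof of Theorem~\ref{thm:mse}:}
\begin{proof}
We multiply the random part of $S$ by a parameter $\varepsilon$. For small $\varepsilon$, the expectation of the corresponding $\hat\chi$ can be computed exactly (steps~2--4). Then we compare Taylor coefficients to return to $\varepsilon=1$ (steps~5 and~6).
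\begin{enumerate}[1.]
\item \textbf{Deformation.} Let $m_l\coloneqq\sum_jw_j\zeta_j^l$ and
\[
Y(y)\coloneqq\sum_{l\ge1}m_ly^{l-1},\qquad\tilde Y(z)\coloneqq\sum_{l\ge1}\bar m_lz^{l-1},\qquad D\coloneqq\sum_{l\ge1}2^{1-l}|m_l|\le2 .
\]
Then $S(z)=-z+(1-z\bar z)Y(\bar z)$. For $\varepsilon\in\CC$ with $5|\varepsilon|D<1$, we apply~\eqref{eq:good} with $r=\frac12$ and
\[
g_1=\varepsilon(1-zy)Y(y),\qquad g_2=\varepsilon(1-zy)\tilde Y(z),\qquad f=\frac{zy}{1-zy}.
\]
On the bidisc we have $|g_1|,|g_2|\le\frac54|\varepsilon|D\le\frac14$ and $|f|\le1$. By~\eqref{eq:good}, the value $\chi(\varepsilon)\coloneqq f(z_*,y_*)$ is holomorphic in $\varepsilon$. Cauchy's estimate gives
\begin{equation}\label{eq:coef}
\chi(\varepsilon)=\sum_{l\ge0}\chi_l\,\varepsilon^l,\qquad|\chi_l|\le(5D)^l .
\end{equation}
For real $\varepsilon$, the point $(\bar y_*,\bar z_*)$ is a zero of $F$ as well, so $y_*=\bar z_*$. If $5D<1$, we conclude for $\varepsilon=1$ that $S(z_*)=0$, and thus $\chi(1)=\hat\chi$.

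\item \textbf{Integration by parts.} In steps~2--4, let $0<\varepsilon<\frac1{10}$, so that $\chi(\varepsilon)$ is defined for all samples. Set $u_j\coloneqq\varepsilon w_j$. On the torus, $A\coloneqq F_1/z$ and $B\coloneqq F_2/y$ have distance at most $\frac12$ from $1$. They can be written as
\begin{equation}\label{eq:AB}
A=1+\sum_{j=1}^nu_j(\alpha_j-1),\qquad B=1+\sum_{j=1}^nu_j(\beta_j-1),
\end{equation}
where
\[
\alpha_j\coloneqq\frac{1-\zeta_j/z}{1-y\zeta_j},\qquad\beta_j\coloneqq\frac{\zeta_j-1/y}{\zeta_j-z}.
\]
We have $|\alpha_j|,|\beta_j|\le6$ and $\alpha_j\beta_j=x$, where $x\coloneqq1/(zy)$. With $\vartheta_1\coloneqq z\partial_z$ and $\vartheta_2\coloneqq y\partial_y$, it holds
\[
\frac{zy\det F'}{F_1F_2}=1+\vartheta_1\log A+\vartheta_2\log B+\vartheta_1(\log A\cdot\vartheta_2\log B)-\vartheta_2(\log A\cdot\vartheta_1\log B).
\]
Further, $\langle f\rangle=0$ and $\vartheta_1f=\vartheta_2f=\sum_{l\ge1}lx^{-l}$. Integrating by parts on the torus, we obtain from~\eqref{eq:good}
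\begin{equation}\label{eq:parts}
\chi(\varepsilon)=\Bigl\langle\Bigl(\sum_{l\ge1}lx^{-l}\Bigr)\Bigl(\frac{\log A}B\,(\vartheta_1-\vartheta_2)B-\log A-\log B\Bigr)\Bigr\rangle .
\end{equation}

\item \textbf{Expectation.} As a function of $\zeta_j$, $\alpha_j$ is holomorphic on $\overline\D$ with value $1$ at $0$, and $\beta_j$ is holomorphic outside $\D$ with value $1$ at $\infty$. Together with $\alpha_j\beta_j=x$, this gives
\[
\E(\alpha_j^p\beta_j^q)=x^{\min(p,q)},\qquad p,q\in\N_0 .
\]
Since $\beta_k$ depends only on $z/\zeta_k$ and $y\zeta_k$, we have $(\vartheta_1-\vartheta_2)\beta_k=-\zeta_k\partial_{\zeta_k}\beta_k$. Moreover, $\beta_k$ has one pole and no zero in $\D$. Hence
\[
\E\bigl(\alpha_k^p\beta_k^q\,(\vartheta_1-\vartheta_2)\beta_k\bigr)=-\frac{x^p}{2\pi\ii}\oint_{\zeta_k\in\T}\beta_k^{q-p}\dd\beta_k=x^p\,\one\{p=q+1\}.
\]
Now regard the $\alpha_j,\beta_j$ in~\eqref{eq:AB} as free variables. Since $6\varepsilon<1-\varepsilon$, the power series of $\log A$, of $\log B$ and of
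\[
\frac{\log A}B=\sum_{p,q\in\N_0^n}c_{pq}\,\alpha^p\beta^q
\]
converge absolutely for $|\alpha_j|,|\beta_j|\le6$. Taking expectations termwise, we get $\E\log A=\E\log B=\log 1=0$ and
\[
\E\Bigl(\frac{\log A}B\,(\vartheta_1-\vartheta_2)B\Bigr)=H(x)\coloneqq\sum_{k=1}^nu_k\sum_{p,q\colon p_k=q_k+1}c_{pq}\,x^{p_k+\sum_{j\ne k}\min(p_j,q_j)} .
\]
This power series $H(x)=\sum_lH_lx^l$ converges absolutely for $|x|\le6$, and $|x|=4$ on the torus. So~\eqref{eq:parts} yields $\E\chi(\varepsilon)=\sum_llH_l$, that is,
\begin{equation}\label{eq:pairs}
\E\chi(\varepsilon)=\sum_{k=1}^nu_k\sum_{p,q\colon p_k=q_k+1}c_{pq}\Bigl(p_k+\sum_{j\ne k}\min(p_j,q_j)\Bigr).
\end{equation}

\item \textbf{Evaluation.} Each summand in the bracket of~\eqref{eq:pairs} involves only the index $k$, or only $k$ and $j$. Summing over the exponents of any other index $i$ amounts to setting $\alpha_i=\beta_i=1$, which removes $u_i$ from~\eqref{eq:AB}. The condition $p_k=q_k+1$ amounts to setting $\alpha_k=1/\beta$, $\beta_k=\beta$ and applying $\frac1{2\pi\ii}\oint_\T\cdot\dd\beta$. Let $u\coloneqq u_k$.

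The factor $p_k$ corresponds to the operator $\alpha_k\partial_{\alpha_k}$. Its contribution is
\[
\frac u{2\pi\ii}\oint_\T\frac{u}{(1-u+u/\beta)(1-u+u\beta)}\,\frac{\dd\beta}\beta=\frac{u^2}{1-2u}.
\]

For the factor $\min(p_j,q_j)$, let $v\coloneqq u_j$, $b\coloneqq1-u-v$ and
\[
A_0\coloneqq b+u/\beta,\qquad B_0\coloneqq b+u\beta,\qquad t\coloneqq-v/B_0 .
\]
Then $A=A_0+v\alpha_j$ and $1/B=B_0^{-1}\sum_{q\ge0}t^q\beta_j^q$. Because of $\sum_{q\ge0}\min(p,q)t^q=t(1-t^p)/(1-t)^2$, the sum over $p_j$ and $q_j$ equals
\[
\frac t{B_0(1-t)^2}\bigl(\log(A_0+v)-\log(A_0+vt)\bigr)=\frac v{(B_0+v)^2}\log\Psi(\beta),
\]
where
\[
\Psi(\beta)\coloneqq\frac{(b\beta+u)(b+u\beta)-v^2\beta}{(b+u\beta)\bigl((1-u)\beta+u\bigr)}
\]
and the logarithm is single-valued on $\T$. The function $Z(\beta)\coloneqq v/(B_0+v)$ is holomorphic on $\overline\D$ with $|Z|<\frac12$ and $Z'=-uv/(B_0+v)^2$. After an integration by parts, the contribution of the pair $(k,j)$ becomes
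\[
\Gamma(u,v)\coloneqq\frac1{2\pi\ii}\oint_\T Z\,\frac{\Psi'}\Psi\dd\beta .
\]
The only pole of $\Psi$ in $\D$ is $-u/(1-u)$, where $Z$ has the value $v(1-u)/(1-2u)$. The numerator of $\Psi$ is $bu\beta^2+(b^2+u^2-v^2)\beta+bu$. Its middle coefficient exceeds $2bu$, so it has exactly one zero in $\D$. Substituting $u\beta=v/Z-1+u$ shows that at this zero
\[
Z^2-Z+\frac{bv}{1-2u}=0 .
\]
With $\kappa\coloneqq\frac{uv}{(1-2u)(1-2v)}$, the discriminant of this equation is $(1-2v)^2(1-4\kappa)$. Since $|Z|<\frac12$, we have to take the smaller root. The residue theorem gives
\begin{align}
\Gamma(u,v)&=\frac{1-2v}2\bigl(1-\sqrt{1-4\kappa}\bigr)-\frac{uv}{1-2u}\label{eq:G1}\\
&=\frac{1-2v}2\bigl(1-2\kappa-\sqrt{1-4\kappa}\bigr).\label{eq:G2}
\end{align}
In summary, we have shown for $0<\varepsilon<\frac1{10}$ that
\begin{equation}\label{eq:U}
\E\chi(\varepsilon)=U(\varepsilon)\coloneqq\sum_{k=1}^n\frac{\varepsilon^2w_k^2}{1-2\varepsilon w_k}+\sum_{k=1}^n\sum_{j\ne k}\Gamma(\varepsilon w_k,\varepsilon w_j).
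\end{equation}

\item \textbf{The function $U$.} For complex $|u|,|v|\le\frac18$ we have $|\kappa|\le\frac{16}9|uv|\le\frac1{36}$ and $|1-2\kappa-\sqrt{1-4\kappa}|\le3|\kappa|^2$. So~\eqref{eq:G2} gives $|\Gamma(u,v)|\le6|uv|^2$. Since $w_{\max}\le\sigma$, the function $U$ is holomorphic for $|\varepsilon|\le\frac1{8\sigma}$, and there $|U|\le\frac43\cdot\frac1{64}+\frac6{64^2}<1$. By~\eqref{eq:coef} and~\eqref{eq:U}, its Taylor coefficients are the numbers $\E\chi_l$. Thus $|\E\chi_l|\le(8\sigma)^l$, and $\sigma\le\frac1{40}$ implies
\begin{equation}\label{eq:tailU}
\Bigl|U(1)-\sum_{l<N}\E\chi_l\Bigr|\le2\cdot2^{-N},\qquad N\in\N .
\end{equation}
To compute $U(1)$, we use~\eqref{eq:G1}. The rational terms add up to
\[
\sum_{k=1}^n\frac{w_k^2-w_k(1-w_k)}{1-2w_k}=-1 .
\]
Combining the pairs $(k,j)$ and $(j,k)$ and using $1-4\kappa=\frac{1-2u-2v}{(1-2u)(1-2v)}$, we obtain $U(1)=V(w)$.

\item \textbf{Remainder.} We claim that for all $N\in\N$,
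\begin{equation}\label{eq:rem}
\Bigl|\hat\chi-\sum_{l<N}\chi_l\Bigr|\le(2+\hat\chi)(10D)^N .
\end{equation}
If $10D\le1$, then $\hat\chi=\chi(1)$, and by~\eqref{eq:coef} the left-hand side is at most $2(5D)^N$. If $10D>1$, the claim follows from $\sum_{l<N}|\chi_l|\le\sum_{l<N}2^{-l}(10D)^l\le2(10D)^N$.

Since $w_{\max}\le\frac1{16}$, the bound~\eqref{eq:up3} gives $\P(\hat\chi>t)\le16(1+t)^{-6}$, so that $\E\hat\chi^2\le2$. For each $l\ge1$, the variables $\zeta_j^l$ are independent and uniform. Hence
\[
\E|m_l|^{2N}=\sum_{p\in\N_0^n,\,|p|=N}\binom Np^2w^{2p}\le N!\,\sigma^{2N}\le(N\sigma^2)^N,
\]
and Minkowski's inequality yields $(\E D^{2N})^{1/(2N)}\le2\sigma\sqrt N$. We choose $N\coloneqq\lfloor(40\sigma)^{-2}\rfloor\ge1$. By the Cauchy--Schwarz inequality, the right-hand side of~\eqref{eq:rem} has expectation at most $4(20\sigma\sqrt N)^N\le4\cdot2^{-N}$. Together with~\eqref{eq:tailU}, we arrive at
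\[
|\E\hat\chi-V(w)|\le6\cdot2^{-N}\le12\cdot2^{-1/(40\sigma)^2}.
\]
For uniform weights, $2V(w)=(n-1)(n-2)-n(n-1)\sqrt{1-4/n}-2$, and~\eqref{eq:mse_n} follows from~\eqref{eq:mse}.\qedhere
\end{enumerate}
\end{proof}

\section{Appendix}\label{app:image}

Here we prove the result of Section~\ref{sec:image}.

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:image}:}
\begin{proof}
The points $\zeta_j=h_\theta(X_j)$ now have the distributions $W(z_j)$ with $|z_j|=d_j$, and $\hat z$ is still a.s.\ the only zero of~\eqref{eq:S}. We set
\[
\xi_j(\tau)\coloneqq-\e^{-\ii\tau}\varphi_{\rho\e^{\ii\tau}}(\zeta_j)=\frac{\rho-\e^{-\ii\tau}\zeta_j}{1-\rho\e^{-\ii\tau}\zeta_j},\qquad\Xi(\tau)\coloneqq\sum_{j=1}^nw_j\Re\xi_j(\tau).
\]
Each $\xi_j(\tau)$ is wrapped Cauchy distributed. Its parameter lies on the image of the circle $|y|=d_j$ under $y\mapsto\frac{\rho-y}{1-\rho y}$, and the leftmost point of this image is $\frac{\rho-d_j}{1-\rho d_j}$. For $\lambda\coloneqq2\tilde\rho/\sigma^2$, Lemma~\ref{lem:LM} therefore gives
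\[
\E\,\e^{-\lambda\Xi(\tau)}\le\e^{-\lambda\tilde\rho+\lambda^2\sigma^2/4}=\e^{-\tilde\rho^2/\sigma^2}\qquad\text{for all }\tau .
\]
If $\Xi(\tau)>0$ for all $\tau$, then $S$ has winding number one along $|z|=\rho$, so that $|\hat z|<\rho$. Thus $|\hat z|\ge\rho$ implies $\Xi(\tau_0)\le0$ for some $\tau_0$. Since $|\Xi'|\le b\coloneqq\frac{1+\rho}{1-\rho}$, we then have
\[
\frac1{2\pi}\int_0^{2\pi}\e^{-\lambda\Xi(\tau)}\dd\tau\ge\frac{1-\e^{-\pi\lambda b}}{\pi\lambda b}\ge\frac1{1+\pi\lambda b}.
\]
The claim follows from Markov's inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AY83} L.~A. Aizenberg and A.~P. Yuzhakov. \emph{Integral Representations and Residues in Multidimensional Complex Analysis}. American Mathematical Society, 1983.

\bibitem{AOO22} Y.~Akaoka, K.~Okamura, and Y.~Otobe. Bahadur efficiency of the maximum likelihood estimator and one-step estimator for quasi-arithmetic means of the Cauchy distribution. \emph{Ann. Inst. Statist. Math.}, 74, 2022. arXiv:2104.06112.

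\bibitem{AOO21} Y.~Akaoka, K.~Okamura, and Y.~Otobe. Confidence disc and square for Cauchy distributions. arXiv:2104.06124, 2021.

\bibitem{BD26} L.~P. Barnes and A.~Dytso. Sub-Gaussian concentration and entropic normality of the maximum likelihood estimator. arXiv:2605.07107, 2026.

\bibitem{Ber13} O.~Bernardi. A short proof of Rayleigh's theorem with extensions. \emph{Amer. Math. Monthly}, 120, 2013. arXiv:1007.4870.

\bibitem{BR76} R.~N. Bhattacharya and R.~Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.

\bibitem{Cop75} J.~B. Copas. On the unimodality of the likelihood for the Cauchy distribution. \emph{Biometrika}, 62:701--704, 1975.

\bibitem{DE86} A.~Douady and C.~J. Earle. Conformally natural extension of homeomorphisms of the circle. \emph{Acta Math.}, 157:23--48, 1986.

\bibitem{Dur83} P.~L. Duren. \emph{Univalent Functions}. Springer, 1983.

\bibitem{Fer78} T.~S. Ferguson. Maximum likelihood estimates of the parameters of the Cauchy distribution for samples of size 3 and 4. \emph{J. Amer. Statist. Assoc.}, 73:211--213, 1978.

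\bibitem{GA01} J.~G. Gonzalez and G.~R. Arce. Optimality of the myriad filter in practical impulsive-noise environments. \emph{IEEE Trans. Signal Process.}, 49:438--441, 2001.

\bibitem{Goo60} I.~J. Good. Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. \emph{Proc. Cambridge Philos. Soc.}, 56:367--380, 1960.

\bibitem{GLPV22} S.~Gupta, J.~C.~H. Lee, E.~Price, and P.~Valiant. Finite-sample maximum likelihood estimation of location. In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{HBA70} G.~Haas, L.~Bain, and C.~Antle. Inferences for the Cauchy distribution based on maximum likelihood estimators. \emph{Biometrika}, 57:403--408, 1970.

\bibitem{HKPV09} J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag. \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}. American Mathematical Society, 2009.

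\bibitem{JW98} J.~L. Jensen and A.~T.~A. Wood. Large deviation and other results for minimum contrast estimators. \emph{Ann. Inst. Statist. Math.}, 50:673--695, 1998.

\bibitem{KW09} R.~Kenyon and P.~Winkler. Branched polymers. \emph{Amer. Math. Monthly}, 116:612--628, 2009.

\bibitem{Klu06} J.~C. Kluyver. A local probability problem. \emph{Nederl. Akad. Wetensch. Proc.}, 8:341--350, 1906.

\bibitem{LPS18} F.~Laus, F.~Pierre, and G.~Steidl. Nonlocal myriad filters for Cauchy noise removal. \emph{J. Math. Imaging Vision}, 60, 2018. arXiv:1710.03015.

\bibitem{LS19} F.~Laus and G.~Steidl. Multivariate myriad filters based on parameter estimation of the Student-$t$ distribution. arXiv:1810.05594, 2019.

\bibitem{Law72} J.~F. Lawless. Conditional confidence interval procedures for the location and scale parameters of the Cauchy and logistic distributions. \emph{Biometrika}, 59:377--386, 1972.

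\bibitem{Mah62} K.~Mahler. On some inequalities for polynomials in several variables. \emph{J. London Math. Soc.}, 37:341--344, 1962.

\bibitem{McC96} P.~McCullagh. M\"obius transformation and Cauchy parameter estimation. \emph{Ann. Statist.}, 24:787--808, 1996.

\bibitem{OO21} K.~Okamura and Y.~Otobe. Characterizations of the maximum likelihood estimator of the Cauchy distribution. arXiv:2104.06130, 2021.

\bibitem{OPS88} B.~Osgood, R.~Phillips, and P.~Sarnak. Extremals of determinants of Laplacians. \emph{J. Funct. Anal.}, 80:148--211, 1988.

\bibitem{Sko90} I.~M. Skovgaard. On the density of minimum contrast estimators. \emph{Ann. Statist.}, 18:779--789, 1990.

\end{thebibliography}

\end{document}
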